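# How far can the multidimensional uniform rule be improved upon? Second-best efficiency and an exponential threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Several divisible goods are to be fully allocated among $n$ agents with continuous, strictly convex, multidimensional single-peaked preferences. We show that: (i) no strategy-proof, unanimous and non-bossy rule, and in particular not the multidimensional uniform rule, is Pareto-dominated by a different strategy-proof rule, own-peak-only or not; (ii) if total consumption may differ from the endowment by an amount exponentially small in $n$, the uniform rule is dominated by a strategy-proof mechanism that, in a given replicated economy with monotone preferences, selects any prescribed interior allocation that all agents strictly prefer to equal division; and (iii) if marginal rates of substitution in that economy are bounded, this imbalance cannot vanish faster than exponentially. Results of type (i) were previously available for two agents, or for comparisons among own-peak-only rules.

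*Journal of Economic Literature* Classification Numbers: D51, D63, D71, D82

## 1 Introduction

Suppose that fixed amounts of several divisible goods must be handed out in full to agents who each have an ideal bundle. With one good, the "uniform rule" is strategy-proof, efficient and fair (Sprumont, 1991). Applied good by good, it remains strategy-proof but is no longer efficient (Amorós, 2002; Morimoto et al., 2013). For instance, when everyone wants more than an equal share of every good, it divides equally, however large the gains from trade.

Can another strategy-proof rule recover some of these gains without ever hurting anyone? Anno and Sasaki (2013) call a strategy-proof rule "second-best efficient" when the answer is no. They prove that, with two agents, the multidimensional uniform rule has this property.

Bonifacio (2025) allows any number of agents, but compares only "own-peak-only" rules, under which an agent's report affects her bundle only through her peak. He shows that strategy-proof, unanimous and replacement monotonic rules are undominated within that class. Gains from trade, however, depend on marginal rates of substitution, so the most natural candidates for an improvement lie outside the class. To our knowledge, it was not known whether the uniform rule is second-best efficient with three or more agents.

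Our aim is to find out how far these results extend. We first remove the restriction on competing rules. For any number of agents, every strategy-proof and same-sided rule with convex option sets is second-best efficient (Theorem 1). So is every strategy-proof, unanimous and non-bossy rule (Theorem 2). Two three-agent examples show that such a rule need not be own-peak-only, and that non-bossiness cannot be dropped.

We then show that the uniform rule is undominated only by an exponentially thin margin. Fix the per capita endowment, and take an economy with monotone preferences and an interior allocation that everyone strictly prefers to equal division. We construct a strategy-proof mechanism that selects this allocation in the $n$-agent replica and is, at *every* profile, at least as good as the uniform rule for *every* agent. Its total consumption never misses the endowment by more than $e^{-cn}$, for some $c>0$ and all large $n$ (Theorem 4 and Corollary 2). When marginal rates of substitution are bounded, an imbalance of at least $e^{-Cn}$ is unavoidable (Theorem 3).

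The idea of relaxing balance to obtain strategy-proof and nearly Walrasian exchange goes back at least to Córdoba and Hammond (1998) and Kovalenkov (2002). The difficulty here is that the outcome must dominate the uniform allocation, which moves with the reports and is sometimes efficient. Exponentially small budget imbalances are known in auctions with transfers (Guo and Conitzer, 2009; Moulin, 2009). Anno and Kurino (2016) prove a counterpart of second-best efficiency for matching markets operated separately.

Section 2 presents the model. Section 3 deals with second-best efficiency, Section 4 with the lower bound, and Section 5 with the construction. Section 6 lists what remains open. The theorems are proved in Appendix A.

## 2 Model, properties and preliminaries

There are goods $L\equiv\{1,\dots,l\}$, agents $N\equiv\{1,\dots,n\}$ with $n\ge2$, and an endowment $\Omega\in\mathbb R^l_{++}$. Bundles lie in $X\equiv\prod_\ell[0,\Omega^\ell]$. We write $|x|$, $\|x\|_2$ and $\|x\|$ for the sum, Euclidean and maximum norms. The positive part $x_+$ and the minimum $x\wedge y$ are taken coordinatewise. The box with opposite corners $x$ and $y$ is $B(x,y)$.

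A preference $R_i$ on $X$, with strict part $P_i$, is complete, transitive, continuous and strictly convex.

**Definition 1.** $R_i$ is **multidimensional single-peaked** if it has a peak $p(R_i)\in X$ such that $x\,P_i\,y$ whenever $x\in B(y,p(R_i))$ and $x\ne y$.

Let $\mathcal R$ be the set of these preferences. We often specify a preference by a loss function. Any continuous, strictly convex and additively separable loss function gives a member of $\mathcal R$. When the profile is clear, $p_i$ stands for $p(R_i)$.

A **rule** is a function $\varphi:\mathcal R^n\to X^n$ with $\sum_i\varphi_i(R)=\Omega$ for each $R$. In the following properties, $R\in\mathcal R^n$, $i\in N$, $R_i'\in\mathcal R$ and $\ell\in L$ are arbitrary.

**Strategy-proofness:** $\varphi_i(R)\,R_i\,\varphi_i(R_i',R_{-i})$.

**Same-sidedness:** $\sum_jp_j^\ell\ge\Omega^\ell$ implies $\varphi_i^\ell(R)\le p_i^\ell$, and $\sum_jp_j^\ell\le\Omega^\ell$ implies $\varphi_i^\ell(R)\ge p_i^\ell$.

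**Unanimity:** $\sum_jp_j=\Omega$ implies $\varphi_i(R)=p_i$.

**Non-bossiness:** $\varphi_i(R)=\varphi_i(R_i',R_{-i})$ implies $\varphi(R)=\varphi(R_i',R_{-i})$.

**Own-peak-onliness:** $p(R_i')=p(R_i)$ implies $\varphi_i(R)=\varphi_i(R_i',R_{-i})$.

Agent $i$'s **option set** is $O_i^\varphi(R_{-i})\equiv\{\varphi_i(R_i',R_{-i}):R_i'\in\mathcal R\}$. Strategy-proofness says that she always receives a best bundle in it. Option sets of strategy-proof rules are closed, as one sees by placing the peak of a Euclidean preference at a limit point.

**Multidimensional uniform rule, $u$:** For each $R$, $i$ and $\ell$,
$$u_i^\ell(R)\equiv\begin{cases}\min\{p_i^\ell,\lambda^\ell\}&\text{if }\sum_jp_j^\ell\ge\Omega^\ell,\\ \max\{p_i^\ell,\lambda^\ell\}&\text{otherwise,}\end{cases}$$
where $\lambda^\ell$ makes the amounts add up to $\Omega^\ell$.

This rule is strategy-proof and same-sided (Amorós, 2002), and it depends only on the peaks.

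## 3 Second-best efficient rules

We say that $\psi$ **dominates** $\varphi$, and write $\psi\succcurlyeq\varphi$, if $\psi_i(R)\,R_i\,\varphi_i(R)$ for each $R$ and each $i$.

**Definition 2.** A strategy-proof rule $\varphi$ is **strongly second-best efficient** if the only strategy-proof rule that dominates it is $\varphi$ itself.

Nothing but strategy-proofness is required of the competing rule.

**Theorem 1.** *Every strategy-proof and same-sided rule whose option sets are convex is strongly second-best efficient.*

*Proof.* See Appendix A.2. □

A same-sided allocation minimizes $\sum_i|x_i-p_i|$. So if a competing rule brings one agent closer to her peak in this norm, it takes another agent farther from hers. That agent must be compensated with a new option, which she could also obtain if it were her peak. The proof follows this chain until no agent is left.

Strategy-proof and own-peak-only rules have boxes as option sets (Lemma 2). The multidimensional sequential rules, which apply a rule of Barberà et al. (1997) to each good, are strategy-proof, same-sided and own-peak-only (Bonifacio, 2025, Section 4). This gives the following.

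**Corollary 1.** *Every strategy-proof, same-sided and own-peak-only rule is strongly second-best efficient. In particular, so are the multidimensional uniform rule and all multidimensional sequential rules.*

Non-bossiness also forces option sets to be convex.

**Theorem 2.** *Every strategy-proof, unanimous and non-bossy rule has convex option sets and is strongly second-best efficient.*

*Proof.* See Appendix A.3. □

**Remark 1** (A comparison with earlier results). With two agents every rule is non-bossy, so Theorem 2 contains Theorem 3 of Anno and Sasaki (2013). Theorem 1 of Bonifacio (2025) assumes multidimensional replacement monotonicity, which implies non-bossiness, and excludes only own-peak-only competitors.

Bonifacio's proof passes through the fact that his axioms imply own-peak-onliness (his Lemma 10). This implication fails under non-bossiness, so Theorem 2 does not reduce to Corollary 1.

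**Example 1** (A strategy-proof, same-sided and non-bossy rule that is not own-peak-only). Let $n=3$, $l=2$ and $\Omega=(1,1)$. Put $a\equiv1-p_2^1$, $b\equiv1-p_3^2$, and
$$M(a,b)\equiv\begin{cases}\{x\in X:x^1\le1-b,\ x^2\le1-a,\ x^1+x^2\le1\}&\text{if }a+b\le1,\\ [0,a]\times[0,b]&\text{if }a+b\ge1.\end{cases}$$
Agent 1 receives her best bundle $x$ in $M(a,b)$. Agent 2 receives $1-\max\{a,x^1\}$ of good 1, and the rest of good 1 goes to agent 3. Symmetrically, agent 3 receives $1-\max\{b,x^2\}$ of good 2, and the rest of good 2 goes to agent 2.

The set $M(a,b)$ is closed under lowering coordinates, and it contains $(a,y^2)$ whenever it contains $y$. Hence $\min\{p_1^1,a\}\le x^1\le p_1^1$, and agent 3 receives $(a-p_1^1)_+$ of good 1. If $p_1^1\le a$, agents 1 and 2 receive their peak amounts of good 1. Otherwise good 1 is in excess demand and nobody exceeds her peak amount. Good 2 is symmetric, so the rule is same-sided.

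Fix $R_1$ and $b$. Let $x(a)$ be agent 1's choice and let $c\equiv x^1(0)$.

- If $a\le c$, then $x(0)\in M(a,b)\subseteq M(0,b)$, so $x(a)=x(0)$.
- If $a>c$, then $x^1(a)\le a$. Otherwise $a+b<1$ and the constraint $x^2\le1-a$ is slack at $x(a)$. Convexity then gives $x(a)=x(0)$, so $x^1(a)=c<a$, a contradiction.

Thus agent 2 receives $\min\{p_2^1,1-c\}$ of good 1, and an amount of good 2 that she cannot affect. She cannot manipulate. Two reports that give her the same bundle either have the same $a$ or both have $a\le c$, so they give the same allocation. The same holds for agent 3, and both properties are immediate for agent 1.

Finally, if $a=b=0$ and $p_1=(1,1)$, agent 1 chooses from a triangle, and her peak does not determine her choice. ◊

**Example 2** (Non-bossiness cannot be dropped from Theorem 2). Let $n=3$, $l=1$ and $\Omega=1$. For $\{i,j\}=\{2,3\}$, let
$$\psi_i(R)\equiv\min\{p_i,\max\{\tfrac12,1-p_1-p_j\}\},$$
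and give the rest to agent 1. If $p_2$ and $p_3$ are both at most $\frac12$ or both above it, agent 1 cannot affect her amount. If, say, $p_3\le\frac12<p_2$, she receives the point of $[1-p_2-p_3,\frac12-p_3]$ closest to $p_1$. So $\psi$ is strategy-proof. It is also unanimous.

When $p_1=1$, $\psi$ gives $q_i\equiv\min\{p_i,\frac12\}$ to $i\in\{2,3\}$. Let $\varphi$ agree with $\psi$, except that at these profiles agent 2 receives $\min\{q_2,q_3\}$ and agent 3 receives $\max\{q_2,q_3\}$. Agent 1 is unaffected. Agents 2 and 3 now receive their best points in $[0,q_3]$ and $[q_2,\frac12]$, instead of $[0,\frac12]$. Hence $\varphi$ is strategy-proof and unanimous, and $\psi\succcurlyeq\varphi$. At peaks $(1,\frac12,0)$, two agents strictly prefer $\psi$. ◊

## 4 A lower bound on the cost of improving upon the uniform rule

By Corollary 1, any strategy-proof improvement upon $u$ must sometimes violate feasibility or hurt someone. We now measure by how much. In this section and the next, $\Omega=(n,\dots,n)$, so that equal division is $\mathbf1\equiv(1,\dots,1)$.

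**Definition 3.** A **quasi-rule** is any function $\psi:\mathcal R^n\to X^n$. Its **imbalance** is $\sup_R\|\sum_i\psi_i(R)-\Omega\|$. It **dominates $u$ up to $\varepsilon$** if, for each $R$ and $i$, there is $y\in X$ with $\|y-\psi_i(R)\|\le\varepsilon$ and $y\,R_i\,u_i(R)$.

The imbalance is a total amount, not a per capita one. Strategy-proofness and domination are defined as for rules.

For $\rho>1$, call $R_i$ **$\rho$-bounded** if $p(R_i)=\Omega$ and $y\,R_i\,x$ implies $|(x-y)_+|\le\rho\,|(y-x)_+|$. This holds, for instance, when all marginal utilities lie in $[1,\rho]$.

**Theorem 3.** *Let $\psi$ be a strategy-proof quasi-rule that has imbalance at most $\varepsilon$ and dominates $u$ up to $\varepsilon$. Let $R^\star$ be a profile of $\rho$-bounded preferences, and let $V\equiv\frac1n\sum_i|(\psi_i(R^\star)-\mathbf1)_+|$ be the per capita volume of trade at $R^\star$. Then*
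$$\varepsilon\ \ge\ \frac{(\rho-1)V}{4\rho l}\,\bigl(1+2l(\rho-1)\bigr)^{-n}.$$

*Proof.* See Appendix A.4. □

**Remark 2.** The theorem applies to exactly feasible rules, for which it bounds the loss that some agent must suffer relative to $u$. The proof uses only the upper bound on total consumption, so free disposal would not help.

## 5 Improving upon the uniform rule with an exponentially small imbalance

Fix $\eta\in(0,1]$ and $\Delta\ge1$, and let $\gamma\equiv\eta/(16\Delta)$.

**Definition 4.** $R_i$ **accepts** the trade $d\in\mathbb R^l$ if $p(R_i)=\Omega$ and, for each $x\in[1,1+\eta]^l$ and each $e$ with $\|e\|\le\eta$, we have $x+d+e\in X$ and $(x+d+e)\,P_i\,x$.

By strict convexity, no preference accepts both $d$ and $-d$.

Fix vectors $d_1,\dots,d_n$ with $\|d_i\|\le\Delta$. At a profile $R$, agent $i$ is a **trader** if $R_i$ accepts $d_i$ or $-d_i$, and then $t_i$ denotes the trade she accepts. Otherwise she is an **outsider**. The **mismatch** at $R$ is
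$$\kappa(R)\equiv\#\{\text{outsiders}\}+\frac1\Delta\Bigl\|\sum_{\text{traders }i}t_i\Bigr\|.$$
A change in one agent's report changes $\kappa$ by at most 2.

**Theorem 4.** *There is a strategy-proof quasi-rule $\psi$ such that:*

*(i) $\psi\succcurlyeq u$;*

*(ii) the imbalance of $\psi$ is at most $4\Delta n\,2^{-\gamma n/2}$;*

*(iii) if $\kappa(R)\le\gamma n$, then $\psi(R)$ is feasible, and each trader $i$ has $\psi_i(R)\,P_i\,u_i(R)$ and $\|\psi_i(R)-u_i(R)-t_i\|\le8\Delta\kappa(R)/n$;*

*(iv) if $d_1=\dots=d_n$, then agents with equal preferences always receive equal bundles.*

*Proof.* See Appendix A.5. □

In the construction, an outsider may take any part of the bundle that she would obtain by posing as a trader. The traders cover the difference out of their gains from trade. Once the mismatch exceeds $\gamma n$, trades shrink geometrically, and at $2\gamma n$ they stop. Only then are the outsiders' claims left uncovered, and by that point they are exponentially small.

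Now take $m$ continuous, strictly convex and strictly increasing preferences $R_1,\dots,R_m$ on $\mathbb R^l_+$. Take bundles $x_1,\dots,x_m\in\mathbb R^l_{++}$ with average $\mathbf1$ such that $x_j\,P_j\,\mathbf1$ for each $j$. For $n$ a multiple of $m$, the $n$-agent replica has $n/m$ agents with each preference, restricted to $X$. Let $\varepsilon(n)$ be the infimum of the imbalances of the strategy-proof quasi-rules that dominate $u$ and, at the replica, give $x_j$ to each agent of type $j$.

**Corollary 2.** *There is $c>0$ such that $\varepsilon(n)\le e^{-cn}$ for all large $n$. For $m=2$ this bound can be met while giving equal bundles to agents with equal preferences. If the $m$ preferences are $\rho$-bounded for some $\rho$ independent of $n$, there is also $C$ such that $\varepsilon(n)\ge e^{-Cn}$.*

*Proof.* By continuity, there is $\eta>0$ such that type $j$ accepts $x_j-\mathbf1$ for all large $n$. Use these trades as the $d_i$. The replica then has $\kappa=0$, and Theorem 4 applies. If $m=2$, the two trades are opposite, so all the $d_i$ can be taken equal. The lower bound follows from Theorem 3, since $V$ is positive and independent of $n$. □

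**Remark 3.** The gains are not confined to one profile. If up to $\gamma n/2$ agents of the replica change their preferences arbitrarily, part (iii) of Theorem 4 still applies to all the others.

The two exponents also agree, up to a constant factor, in their dependence on how much preferences differ.

**Example 3.** Let $l=2$, let $n$ be even, and let $\beta\in(0,1]$. Half of the agents have utility $x^1+x^2+\beta g(x)$, where $g(x)\equiv3\ln(1+x^1)+2\ln(1+x^2)$. The others have the same utility with the goods interchanged. At equal prices, the Walrasian allocation from equal division gives them $(\frac75,\frac35)$ and $(\frac35,\frac75)$. Take this efficient allocation as the target.

The preferences are $(1+3\beta)$-bounded, and $V=\frac25$. For $d=(\frac25,-\frac25)$ we have $g(\mathbf1+d)-g(\mathbf1)=\ln1.10592>\frac1{10}$, and $g$ is 5-Lipschitz in the maximum norm. The utility gain in Definition 4 therefore exceeds $\beta(\frac1{10}-15\eta)-2\eta$, which is nonnegative for $\eta=\beta/170$. Theorems 3 and 4, with $\Delta=1$, give
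$$\frac\beta{27}\,e^{-12\beta n}\ \le\ \varepsilon(n)\ \le\ 4n\,2^{-\beta n/5440}.$$
So $\ln(1/\varepsilon(n))$ is of exact order $\beta n$ once $\beta n$ exceeds a sufficiently large constant times $\ln n$. ◊

## 6 Final comments

Second-best efficiency of the uniform rule holds for every number of agents and against every strategy-proof competitor. In large economies, however, it depends on exact market clearing. An exponentially small buffer stock allows a planner to keep every guarantee that the uniform rule offers and, in the economies of Corollary 2, to give all agents a gain that does not vanish.

We leave three questions open. First, Theorems 1 and 2 do not cover bossy same-sided rules with non-convex option sets, and we do not know whether strategy-proof rules of this kind exist. Second, our construction matches Theorem 3 when the cost takes the form of an imbalance. For exactly feasible rules that dominate $u$ up to $\varepsilon$, we have only the lower bound. Third, we have not determined the best constant in the exponent.

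## A Proofs

### A.1 Previous results

We use three known results. The first two are restated for the present domain as Lemmas 4 and 6(ii) in Bonifacio (2025).

**Lemma 1** (Morimoto et al., 2013, Lemma 1). *Strategy-proofness, unanimity and non-bossiness together imply same-sidedness.*

**Lemma 2** (Anno and Sasaki, 2013, Lemma 8). *Each option set of a strategy-proof and own-peak-only rule is a product of closed intervals.*

**Lemma 3** (Bunt–Motzkin theorem; Motzkin, 1935). *Let $O\subseteq\mathbb R^l$ be nonempty and closed. If every point of $\mathbb R^l$ has a unique Euclidean-nearest point in $O$, then $O$ is convex.*

### A.2 Proof of Theorem 1

**Lemma 4.** *For each $R_i\in\mathcal R$ and $\delta>0$ there is $h>0$ with the following property. If $O\subseteq X$ is convex, $x$ is $R_i$-best in $O$, $y\,R_i\,x$ and $|y-x|\ge\delta$, then $|y-z|\ge h$ for each $z\in O$.*

*Proof.* Otherwise there are such $O_m,x_m,y_m$ and $z_m\in O_m$ with $|y_m-z_m|\to0$. Convexity of $O_m$ gives $x_m\,R_i\,\frac12(x_m+z_m)$. Passing to a subsequence, we obtain limits $x\ne y$ with $y\,R_i\,x$ and $x\,R_i\,\frac12(x+y)$. This contradicts strict convexity. □

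*Proof of Theorem 1.* Let $\varphi$ be as in the theorem, and let $\psi\succcurlyeq\varphi$ be a strategy-proof rule. Suppose that $\psi(R)\ne\varphi(R)$ for some $R$.

Put $\delta_0\equiv\max_i|\psi_i(R)-\varphi_i(R)|$. For $k<n$, choose $\delta_{k+1}>0$ so that Lemma 4 holds with $\delta=\delta_k$ and $h=2n\delta_{k+1}$ for each of $R_1,\dots,R_n$. Then choose $\theta>0$ with $\theta\|\Omega\|_2^2\le\min_k\delta_k$. For $q\in X$, let $Q(q)\in\mathcal R$ have loss function $|y-q|+\theta\|y-q\|_2^2$.

**Claim.** *For each $k\in\{0,\dots,n\}$ there are a set $S$ of $k$ agents, a profile $R^k$ and an agent $j\notin S$ such that: the agents in $S$ have preferences of the form $Q(q)$; the others have their preferences in $R$; and $|\psi_j(R^k)-\varphi_j(R^k)|\ge\delta_k$.*

For $k=0$, take $R^0=R$. Assume the claim for some $k<n$. Let $y\equiv\psi_j(R^k)$ and $R^{k+1}\equiv(Q(y),R^k_{-j})$. With peaks taken at $R^{k+1}$, define
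$$g_i\equiv|\varphi_i(R^{k+1})-p_i|-|\psi_i(R^{k+1})-p_i|.$$

Same-sidedness of $\varphi$ and feasibility of $\psi$ give
$$\sum_i|\varphi_i(R^{k+1})-p_i|=\Bigl|\Omega-\sum_ip_i\Bigr|\le\sum_i|\psi_i(R^{k+1})-p_i|,$$
so $\sum_ig_i\le0$.

Strategy-proofness of $\psi$ gives $\psi_j(R^{k+1})=y=p_j$. Apply Lemma 4 to $R_j$, with $O=O_j^\varphi(R^k_{-j})$, $x=\varphi_j(R^k)$ and $z=\varphi_j(R^{k+1})$. It yields $g_j\ge2n\delta_{k+1}$.

For $i\in S$, domination and the form of $Q$ give $g_i\ge-\theta\|\Omega\|_2^2\ge-\delta_{k+1}$.

Therefore the $g_i$ of the agents outside $S\cup\{j\}$ add up to at most $-n\delta_{k+1}$. One of these agents has $g_i\le-\delta_{k+1}$, and hence $|\psi_i(R^{k+1})-\varphi_i(R^{k+1})|\ge\delta_{k+1}$. This proves the claim for $k+1$.

For $k=n$, the claim requires an agent outside $N$. This contradiction shows that $\psi=\varphi$. □

### A.3 Proof of Theorem 2

We show that no agent ever has two best bundles in her option set. The first lemma constructs preferences that select between two given bundles.

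**Lemma 5.** *Let $R_i\in\mathcal R$ have peak $p$, and let $z\ne x$ satisfy $z\,R_i\,x$. There are preferences $R^\theta\in\mathcal R$, $\theta>0$, with peak $p$ and $z\,P^\theta\,x$, that have the following property. If $O\subseteq X$ is closed and $x$ is $R_i$-best in $O$, then for all small $\theta$ every $R^\theta$-best bundle in $O$ belongs to $\{x,z\}$.*

*Proof.* Since $z\,R_i\,x$, we have $x\notin B(z,p)$. Suppose that $x^\ell>\max\{z^\ell,p^\ell\}$ for some $\ell$; the other case is symmetric. For large $M$, the function $f(y)\equiv\|y-p\|_2^2+M(y^\ell-p^\ell)_+$ satisfies $f(z)<f(x)$.

Let $K$ be the convex hull of $B(x,p)\cup B(z,p)$. Let $R^\theta$ have loss function
$$\operatorname{dist}(y,K)+\theta f(y),$$
where the distance is Euclidean. This function is continuous and strictly convex, and it is smaller at $z$ than at $x$.

Any $y'\in B(y,p)$ is the image of $y$ under a map $w\mapsto p+D(w-p)$, with $D$ diagonal and with entries in $[0,1]$. Such a map is 1-Lipschitz and sends $K$ into $K$, so $\operatorname{dist}(y',K)\le\operatorname{dist}(y,K)$. Also, $f(y')<f(y)$ if $y'\neq y$. Thus $R^\theta\in\mathcal R$, with peak $p$.

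Let $W\equiv\{y\in X:y\,P_i\,x\}$. This set is open in $X$ and disjoint from $O$. Single-peakedness and strict convexity give $K\setminus\{x,z\}\subseteq W$.

Suppose that, along a sequence $\theta\to0$, there are $R^\theta$-best bundles $y_\theta\in O\setminus\{x,z\}$. Comparing $y_\theta$ with $x$ shows that $\operatorname{dist}(y_\theta,K)\to0$. Along a subsequence, therefore, $y_\theta\to w\in K\cap O\subseteq\{x,z\}$, and the unit vectors $v_\theta\equiv(y_\theta-w)/\|y_\theta-w\|_2$ converge to some $v$. Comparing $y_\theta$ with $w$ gives
$$\operatorname{dist}(y_\theta,K)\le\theta\operatorname{Lip}(f)\,\|y_\theta-w\|_2 .$$
So $v$ lies in the tangent cone of the polytope $K$ at $w$.

Fix $s>0$ so small that $w+sv\in K\setminus\{x,z\}$ and $w+sv_\theta\in X$ for all $\theta$. The latter is possible because $X$ is a box. For small $\theta$ we have $w+sv_\theta\in W$, and $y_\theta$ lies in the open segment from $w$ to $w+sv_\theta$. Strict convexity gives $y_\theta\in W$, contradicting $y_\theta\in O$. □

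From now on, $\varphi$ is strategy-proof, unanimous and non-bossy. By Lemma 1 it is same-sided.

Say that $R_j'$ **strengthens** $R_j$ at $y$ if $z\,R_j'\,y$ and $z\ne y$ imply $z\,P_j\,y$. This is the usual strict monotonic transformation. If moreover $\varphi_j(R)=y$, then strategy-proofness and non-bossiness give $\varphi(R_j',R_{-j})=\varphi(R)$. A preference with peak $y$ strengthens every preference at $y$.

A **tie** is a list $(i,R,x,x')$ in which $x\ne x'$ are both $R_i$-best in $O_i^\varphi(R_{-i})$. By non-bossiness, all reports that give $i$ the bundle $x$ against $R_{-i}$ produce the same allocation $a$. Likewise, $x'$ determines an allocation $a'$. By Lemma 5, each of $a$ and $a'$ is produced by a report with peak $p(R_i)$. Hence *both satisfy the same-sidedness inequalities for the peaks of $R$.*

**Lemma 6.** *Let $(i,R,x,x')$ be a tie with allocations $a,a'$. Let $j\ne i$, let $R_j'$ strengthen $R_j$ at $a_j$, and put $R'\equiv(R_j',R_{-j})$. If $(i,R',x,x')$ is not a tie, then there is $\widehat R_i$ such that*
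$$x'\,\widehat P_i\,x,\qquad\varphi(\widehat R_i,R_{-i})=a',\qquad\varphi(\widehat R_i,R'_{-i})=a.\tag{1}$$
*In that case, $a_j'\,R_j\,a_j$ and $a_j\,R_j'\,a_j'$.*

*Proof.* Let $O\equiv O_i^\varphi(R_{-i})$ and $O'\equiv O_i^\varphi(R'_{-i})$. Every report that gives $i$ the bundle $x$ against $R_{-i}$ produces $a$ against $R'_{-i}$ as well. In particular, $x\in O'$.

Suppose that some $z\in O'$ has $z\,P_i\,x$. Then $z\notin O$, so Lemma 5 provides a preference that ranks $z$ above $x$ and yields $x$ against $R_{-i}$. It also yields $x$ against $R'_{-i}$, which violates strategy-proofness. Thus $x$ is $R_i$-best in $O'$.

As $(i,R',x,x')$ is not a tie, $x'\notin O'$. Apply Lemma 5 with $z=x'$ to both $O$ and $O'$. For small $\theta$, the preference $\widehat R_i\equiv R^\theta$ yields $x'$ against $R_{-i}$ and $x$ against $R'_{-i}$. Non-bossiness gives (1). The last assertion follows from (1) and strategy-proofness for agent $j$. □

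**Lemma 7.** *There are no ties.*

*Proof.* Suppose that there is a tie, and fix a good $\ell$ in which its two bundles differ. Define the *gap* of any tie $(i,R,x,x')$ as $|x^\ell-x'^\ell|$, and write the gap of the given tie as $\delta n^n$.

Choose $\theta>0$ with $\theta\|\Omega\|_2^2<\delta^2/9$. For $q\in X$, let $F(q)$ have loss function
$$(y^\ell-q^\ell)^2+\theta\sum_{m\ne\ell}(y^m-q^m)^2.$$
Call these preferences *focused*. By the choice of $\theta$,
$$|y^\ell-q^\ell|\le|z^\ell-q^\ell|-\delta/3\quad\Longrightarrow\quad F(q)\text{ ranks }y\text{ strictly above }z.\tag{2}$$

Let $k(R)$ be the number of agents with focused preferences in $R$. Call a tie at $R$ *large* if its gap is at least $\delta n^{n-k(R)}$. The given tie is large. In a large tie $(i,R,x,x')$, the amounts $x^\ell$ and $x'^\ell$ lie on the same side of $p_i^\ell$ and differ by at least $\delta$. By (2), $R_i$ is not focused, so $k(R)\le n-1$.

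Consider the large ties for which $k(R)$ takes its greatest value $k$. Among them, choose $(i,R,x,x')$ so that
$$E(R)\equiv\Bigl|\sum_jp_j^\ell-\Omega^\ell\Bigr|$$
exceeds its infimum over these ties by less than $\delta/3$. Let $a,a'$ be the allocations of this tie. By feasibility, some $j\ne i$ has
$$|a_j^\ell-a_j'^\ell|\ge\delta n^{n-k-1}\ge\delta.\tag{3}$$
There are two cases.

**1. $R_j=F(q)$ for some $q$.** Label the two allocations so that $a_j^\ell$ is farther from $q^\ell$ than $a_j'^\ell$ is, and let $D\equiv|a_j^\ell-q^\ell|$. Both amounts lie on the same side of $q^\ell$, so $D'\equiv|a_j'^\ell-q^\ell|\le D-\delta$.

Let $q'\equiv q+\frac13(a_j-q)$ and $R_j'\equiv F(q')$. The triangle inequality for the weighted Euclidean norm shows that $R_j'$ strengthens $R_j$ at $a_j$. Moreover, $|a_j^\ell-q'^\ell|=2D/3$, whereas
$$|a_j'^\ell-q'^\ell|=|D'-D/3|\le2D/3-\delta/3.$$
By (2), $a_j'\,P_j'\,a_j$. Lemma 6 then shows that the tie persists at $R'\equiv(R_j',R_{-j})$, with the same gap and the same $k$. But same-sidedness of $a$ gives $E(R')=E(R)-D/3\le E(R)-\delta/3$, contradicting the choice of the tie.

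**2. $R_j$ is not focused.** Label the allocations so that $a_j\,R_j\,a_j'$, and let $R_j'\equiv F(a_j)$. The tie cannot persist at $(R_j',R_{-j})$, since it would be large with $k+1$ focused agents. So Lemma 6 provides $\widehat R_i$ satisfying (1).

At $\widehat R\equiv(\widehat R_i,R_{-i})$, agent $j$ receives $a_j'$ and can obtain $a_j$. Hence $(j,\widehat R,a_j',a_j)$ is a tie, with allocations $a',a$.

Apply Lemma 6 to this tie, letting agent $i$ change from $\widehat R_i$ to $F(x')$, which strengthens $\widehat R_i$ at $a_i'=x'$. If the tie did not persist, the last assertion of Lemma 6 would give $x\,\widehat R_i\,x'$, contrary to (1). So it persists at $(F(x'),R_{-i})$. This profile has $k+1$ focused agents, and by (3) the tie is large. This contradicts the maximality of $k$. □

*Proof of Theorem 2.* For each $c\in\mathbb R^l$, the loss function $\|y-c\|_2^2$ on $X$ defines a member of $\mathcal R$. By Lemma 7, $c$ has a unique nearest point in each option set. Option sets are closed, so they are convex by Lemma 3. Theorem 1 completes the proof. □

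### A.4 Proof of Theorem 3

Fix $\tau>0$. For each good $\ell$, let $H^\ell\in\mathcal R$ have loss function
$$(n-y^\ell)^2+\frac{\tau^2}{ln^2}\sum_{m\ne\ell}(y^m)^2 .$$
Its peak is $n$ in good $\ell$ and $0$ in the other goods. Moreover,
$$y\,H^\ell\,x\quad\Longrightarrow\quad y^\ell\ge x^\ell-\tau.\tag{4}$$

For $s\in\{0,1,\dots,l\}^N$, let $R^s$ be the profile in which agent $i$ has preference $R_i^\star$ if $s_i=0$, and $H^{s_i}$ otherwise. Say that $i$ *demands* $\ell$ if $s_i\in\{0,\ell\}$. If anyone demands $\ell$, then $u(R^s)$ divides that good equally among those who do. Define
$$w_i(s)\equiv\sum_{\ell\text{ demanded by }i}\bigl(\psi_i^\ell(R^s)-u_i^\ell(R^s)\bigr).$$
Consumption is nonnegative and totals at most $n+\varepsilon$ in each good. Hence
$$\sum_iw_i(s)\le l\varepsilon\quad\text{for each }s.\tag{5}$$

Fix $i$ and $s_{-i}$, and let $d\equiv\psi_i(R^{(0,s_{-i})})-u_i(R^{(0,s_{-i})})$. The function $t\mapsto(-t)_+-\rho t_+$ is $\rho$-Lipschitz. So domination up to $\varepsilon$ and $\rho$-boundedness give $|(-d)_+|\le\rho|d_+|+\rho l\varepsilon$, and therefore
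$$w_i(0,s_{-i})\ge-(\rho-1)|d_+|-\rho l\varepsilon.\tag{6}$$

The amount $u_i^\ell$ is the same at $(0,s_{-i})$ and at $(\ell,s_{-i})$. An agent with preference $H^\ell$ can report $R_i^\star$, so strategy-proofness and (4) give $w_i(\ell,s_{-i})\ge d^\ell-\tau$. Domination up to $\varepsilon$ and (4) give $w_i(\ell,s_{-i})\ge-\varepsilon-\tau$. Together,
$$w_i(\ell,s_{-i})\ge(d^\ell)_+-\varepsilon-\tau.\tag{7}$$

Define weights $\mu(0)\equiv1$ and $\mu(\ell)\equiv2(\rho-1)$ for $\ell\in L$. They add up to $\Lambda\equiv1+2l(\rho-1)$. By (6) and (7),
$$\sum_{s_i}\mu(s_i)\,w_i(s_i,s_{-i})\ge(\rho-1)|d_+|-3\rho l(\varepsilon+\tau).$$
Multiply by $\prod_{j\ne i}\mu(s_j)$, and add over $s_{-i}$ and over $i$. Of the nonnegative terms involving $|d_+|$, keep only those with $s_{-i}=(0,\dots,0)$, for which $d=\psi_i(R^\star)-\mathbf1$. Using (5), we obtain
$$l\varepsilon\Lambda^n\ge(\rho-1)nV-3\rho ln(\varepsilon+\tau)\Lambda^{n-1}.$$
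Letting $\tau\to0$ gives $(\rho-1)V\le4\rho l\varepsilon\Lambda^n$. □

### A.5 Proof of Theorem 4

**Lemma 8.** *Let $R_i$ accept $t$. Let $x\in[1,1+\eta]^l$, $\|e\|\le\eta$ and $\sigma\in(0,1]$. Then $x+\sigma(t+e)\in X$ and $(x+\sigma(t+e))\,P_i\,x$. If $x-\sigma(t+e)\in X$, then $x\,P_i\,(x-\sigma(t+e))$.*

*Proof.* The first assertion follows from strict convexity. If the second failed, $x$ would be the midpoint of two distinct bundles that are both at least as good as $x$, contradicting strict convexity. □

**Lemma 9.** *Suppose that $p(\overline R_i)=\Omega$ and that some preference in $R_{-i}$ has peak $\Omega$. Then $u_i(R)=p(R_i)\wedge u_i(\overline R_i,R_{-i})$ for each $R_i\in\mathcal R$.*

*Proof.* The first case in the definition of $u$ applies whatever $i$ reports. The number $\lambda\equiv u_i^\ell(\overline R_i,R_{-i})$ solves $\lambda+\sum_{j\ne i}\min\{p_j^\ell,\lambda\}=\Omega^\ell$. If $p_i^\ell\ge\lambda$, the same bound clears good $\ell$ at $R$. Otherwise the clearing bound exceeds $\lambda$, and $i$ receives $p_i^\ell$. □

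*Proof of Theorem 4.* Let $T_i$ be the set of trades in $\{d_i,-d_i\}$ that some preference accepts. The quasi-rule will use a trader's preference only through the trade she accepts. We therefore write $(t,R_{-i})$ for a profile in which $i$ accepts $t\in T_i$. Both $\kappa$ and $u$ are well defined on such profiles, since all traders have peak $\Omega$.

Call $R$ *active* if $\kappa(R)<2\gamma n$, and put
$$\sigma(R)\equiv2^{-(\kappa(R)-\gamma n)_+/2}.$$
Since one report changes $\kappa$ by at most 2,
$$\sigma(t,R_{-i})\le2\sigma(R)\quad\text{for each }i\text{ and each }t\in T_i.\tag{8}$$

An active profile has more than $(1-2\gamma)n\ge7n/8$ traders, hence at least two. Under $u$ they all receive the same bundle $x$, and nobody receives more of any good. Thus, at an active profile,
$$1\le x^\ell\le\frac1{1-2\gamma}\le1+4\gamma\le1+\eta\quad\text{for each }\ell.\tag{9}$$

Let $A_i(R_{-i})$ be the set of $t\in T_i$ for which $(t,R_{-i})$ is active.

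**Step 1: Construction.** We define $\psi$ by induction on the number of outsiders, so that at each active profile every trader receives
$$\psi_i(R)=u_i(R)+\sigma(R)\bigl(t_i+e(R)\bigr),\qquad\text{with }\|e(R)\|\le8\Delta\kappa(R)/n\le\eta.\tag{10}$$
By (9) and Lemma 8, such bundles belong to $X$. Suppose that $\psi$ has been defined at all profiles with fewer outsiders than $R$.

An outsider $i$ receives her best bundle among
$$u_i(R)\qquad\text{and}\qquad p(R_i)\wedge\psi_i(t,R_{-i}),\quad t\in A_i(R_{-i}),$$
with indifferences broken by the lexicographic order on $\mathbb R^l$. Put $z_i\equiv\psi_i(R)-u_i(R)$. For $t\in A_i(R_{-i})$, Lemma 9 gives $u_i(R)=p(R_i)\wedge u_i(t,R_{-i})$. Taking the minimum with $p(R_i)$ does not increase distances. So (10) at $(t,R_{-i})$ and (8) yield
$$\|z_i\|\le2\sigma(R)(\Delta+\eta)\le4\Delta\sigma(R).\tag{11}$$

If $R$ is not active, each trader receives $u_i(R)$. If $R$ is active, each trader receives the bundle in (10), where
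$$e(R)\equiv-\frac1{\#\{\text{traders}\}}\Bigl(\sum_{\text{traders }i}t_i+\frac1{\sigma(R)}\sum_{\text{outsiders }i}z_i\Bigr).$$
By (11), the vector in parentheses has norm at most $4\Delta\kappa(R)$. Hence $\|e(R)\|\le8\Delta\kappa(R)/n<16\Delta\gamma=\eta$, and the induction continues.

**Step 2: Imbalance.** At an active profile, the definition of $e(R)$ gives $\sum_i\psi_i(R)=\Omega$. At any other profile, $\sigma(R)\le2^{-\gamma n/2}$ and
$$\sum_i\psi_i(R)-\Omega=\sum_{\text{outsiders }i}z_i.$$
So (11) proves (ii).

**Step 3: Strategy-proofness and domination.** Define
$$M_i(R_{-i})\equiv O_i^u(R_{-i})\ \cup\bigcup_{t\in A_i(R_{-i})}B\bigl(0,\psi_i(t,R_{-i})\bigr).$$
This set does not depend on $R_i$, and it contains $u_i(R)$. Strategy-proofness and (i) will therefore follow if $\psi_i(R)$ is always an $R_i$-best element of it.

The best element of $O_i^u(R_{-i})$ is $u_i(R)$, and the best element of $B(0,y)$ is $p(R_i)\wedge y$. So the assertion holds for outsiders by construction.

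Let $i$ be a trader who accepts $t$, and let $x\equiv u_i(R)$. Her peak is $\Omega$, so she need only compare $x$ with the upper corners of at most two boxes.

- If $-t\in A_i(R_{-i})$, then $u_i(-t,R_{-i})=x$, so $x$ satisfies (9). The corner $\psi_i(-t,R_{-i})$ has the form $x-\sigma'(t-e')$ with $\sigma'\in(0,1]$ and $\|e'\|\le\eta$. By Lemma 8, it is worse than $x$.
- We have $t\in A_i(R_{-i})$ exactly when $R$ is active. In that case she receives the corner $\psi_i(t,R_{-i})$, which by Lemma 8 is strictly better than $x$. Otherwise she receives $x$.

In all cases she receives a best element of $M_i(R_{-i})$.

**Step 4: The remaining properties.** If $\kappa(R)\le\gamma n$, then $R$ is active and $\sigma(R)=1$. So (iii) follows from (10), Step 2 and Lemma 8. If $d_1=\dots=d_n$, every stage of the construction commutes with permutations of the agents, which gives (iv). □
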